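\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The completion capacity of low-activity recurrent neural networks\\ with additive local learning and finite dilution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information that a recurrent network adds to a cue is studied for random patterns with any finite number of states, finite dilution and any additive, balanced local learning rule. Every local retrieval dynamics with Lipschitz or thermal neurons, run for a number of steps that is arbitrary but fixed as the network grows, is shown to be dominated by a feed-forward recursion with Gaussian noise. It follows that recall adds at most $\frac14(1+\sqrt{1-\eta^2})$ nat per synapse, where $\eta$ is the reciprocity of the rule, up to an explicit factor that tends to one at high load or strong dilution. In the limit of low activity, for a cue that reveals a random fraction $\rho$ of the pattern, the capacity of this class of networks is found exactly. It is $\frac14(1-\rho)[1+\rho+(1-\rho)\sqrt{1-\eta^2}]$ for three or more states, at every finite dilution, and it is approached by three-state threshold neurons that retain the pattern for all times. In the same limit, two-state patterns and the ternary Hebb rule cannot exceed the one-step value $\frac12\rho(1-\rho)$. A third state and an asymmetric rule thus raise the best value from $0.18$ to $0.72$ bit per synapse.
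\end{abstract}

\section{Introduction}

Recurrent networks with multi-state neurons, low activity and diluted asymmetric synapses are the usual models of pattern completion in the $CA_3$ region of the hippocampus \cite{RTFP}. They have no energy function, and feedback makes their dynamics hard to solve. For this reason Theumann and Erichsen \cite{TE} turned to the layered feed-forward network \cite{DKM}. They computed its information content for three-state neurons, the Hebb rule and finite dilution, and pointed out that corresponding results for the recurrent network were lacking. The question behind their work is how much information the recurrent network can deliver, and which of its features matter: the number of states, the dilution, the asymmetry or the threshold.

At low activity $a$, the Hebb rule stores about $1/(2a|\ln a|)$ patterns per connection of a neuron \cite{TF}, and a feed-forward network delivers $1/2$ nat, or $0.72$ bit, per synapse \cite{NT,PS}. A recurrent network must be given part of the pattern as a cue, and this part has to be subtracted. Palm and Sommer \cite{PS} found that the remainder, the completion capacity, is only $1/8$ nat for two-state patterns and one retrieval step. Activity control enlarges the basins of attraction \cite{Am,DB}, and iteration helps in finite networks \cite{SSP,KP}. Rigorous work on sparse memories has dealt mainly with stability and error correction for particular rules and dynamics \cite{GHLV,LV}. We know of no published determination of the completion capacity over learning rules and retrieval dynamics together.

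The purpose of this work is to determine it, for additive balanced rules and local dynamics as defined in Section 2. The answer depends on the rule through its reciprocity $\eta$, the correlation between the changes that one pattern makes in the synapses $j\to i$ and $i\to j$. If the cue reveals a fraction $\rho$ of the sites, the capacity at low activity is
\begin{equation}
\mathcal C(\rho,\eta)=\frac{1-\rho}{4}\Big[1+\rho+(1-\rho)\sqrt{1-\eta^2}\Big]\quad\text{nat per synapse}
\label{main}
\end{equation}
for three or more states. With two states, or with the ternary Hebb rule of \cite{TE}, no fixed number of iterations improves on $\rho(1-\rho)/2\le1/8$. Three states and a symmetric rule approach $1/4$. Three states and an asymmetric rule approach the full feed-forward value $1/2$, from an arbitrarily small cue. Further states add nothing, and neither the amount nor the symmetry of the dilution enters. The upper bound has a version valid at every activity and for every cue that is drawn independently at each site.

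The closest precedent for our upper bound is the optimality of Bayes message passing among first-order algorithms, proved by Celentano, Montanari and Wu \cite{CMW,MW} for matrices with independent noise entries. The crosstalk in a diluted memory is not of that kind. We use instead a cavity argument with a change of measure in the manner of Le Cam \cite{LC}. The summation of the information over steps resembles the area theorems of coding theory \cite{AKB}, and the two-state bound rests on the all-or-nothing behavior of sparse Gaussian channels \cite{BMR}. The optimal network borrows bidirectional retrieval from \cite{SP}, unequal power allocation from \cite{JB} and the self-control threshold from \cite{DB}. Its stability is proved by a union bound over error sets, as in \cite{Ne}.

The paper is organized as follows. Section 2 defines the model. In Section 3 we prove that a feed-forward recursion dominates the recurrent network, and in Section 4 we deduce the bounds on the information. Section 5 solves the dynamics of the optimal three-state network and proves Eq.~(\ref{main}). Section 6 contains the conclusions.

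\section{The Model}

There are $N$ neurons and $p=\lfloor\alpha cN\rfloor$ patterns, where $0<c\le1$ is the connectivity. The entries $\xi_i^\mu$ are independent, with a law $\pi$ of full support on a set $\mathcal X$ of $Q$ states. If a distinguished state $0$ has probability $1-a$, we call $a$ the activity. The pairs $(c_{ij},c_{ji})\in\{0,1\}^2$, $i<j$, are independent and identically distributed, independent of the patterns, and both components have mean $c$. This includes symmetric and fully asymmetric dilution. The couplings are
\begin{equation}
J_{ij}=\frac{c_{ij}}{cN}\sum_{\mu=1}^pK(\xi_i^\mu,\xi_j^\mu),\qquad J_{ii}=0 .
\label{J}
\end{equation}
The learning rule $K$ is any real function that is balanced and normalized,
\begin{equation}
\E K(x,X)=\E K(X,x)=0\quad(x\in\mathcal X),\qquad \E K(X,X')^2=1,
\end{equation}
where $X,X'$ are independent with law $\pi$. Its reciprocity is
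\begin{equation}
\eta=\E\,K(X,X')K(X',X)\in[-1,1].
\end{equation}
The ternary Hebb rule has $\pi(\pm1)=a/2$, $K(x,x')=xx'/a$ and $\eta=1$.

The pattern to be retrieved is $\xi_i=\xi_i^1$. Neuron $i$ receives a cue $y_i$ from a finite set. The pairs $(\xi_i,y_i)$ are independent copies of a pair $(X,Y)$ with law $P$, independent of the other patterns and of the dilution. For the \emph{partial cue} of size $\rho\in(0,1)$, $Y=X$ with probability $\rho$ and $Y$ is a blank otherwise, independently of $X$.

A \emph{local dynamics} with $n$ steps is given by
\begin{equation}
\sigma_i(t)=\Phi_t\big((h_i(s),q(s))_{s<t};\,y_i,U_i\big)\in[-1,1],\qquad t=0,\dots,n,
\label{dyn}
\end{equation}
\begin{equation}
h_i(t)=\sum_jJ_{ij}\sigma_j(t),\qquad q(t)=\frac1N\sum_j\omega_t(\sigma_j(t)).
\end{equation}
The $U_i$ are identically distributed private noises, independent of each other and of everything else. The $\omega_t$ are Lipschitz, and the $\Phi_t$ are Lipschitz in $(h,q)$ uniformly in $(y,U)$. Thermal neurons with discrete states are included at the end of Section 3. Write $\bs_i^t=(\sigma_i(0),\dots,\sigma_i(t))$. At the end each neuron independently draws an output $o_i$ from a finite set, with probabilities $\Prob(o\,|\,\bs_i^n,y_i)$ that are Lipschitz in $\bs_i^n$.

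A neuron may therefore be non-monotonic, remember all its past fields and use a global signal such as the activity. The number $n$ and the functions above do not depend on $N$. They may depend in any way on $\pi$, $P$, $K$, $\alpha$ and $c$, and the limit $N\to\infty$ is always taken first.

The performance is measured by the information that recall adds to the cue, multiplied by $p$ and divided by the number $cN^2$ of synapses:
\begin{equation}
i=\alpha\limsup_{N\to\infty}\frac1N\,I\big((\xi_j)_{j\le N};(o_j)_{j\le N}\,\big|\,(y_j)_{j\le N}\big).
\label{info}
\end{equation}
Logarithms are natural. The single-site quantity $\alpha I(\xi_1;o_1|y_1)$, which is the information content of \cite{TE} conditioned on the cue, is asymptotically at most $i$. Our lower bounds hold for it as well.

We write $o_P(1)$ for a quantity that tends to zero in probability as $N\to\infty$, and $O_P(1)$ for one that is bounded in probability. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the order of quadratic forms.

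\section{Recursion Relations}

Let $\mathcal H$ be the space of functions on $\mathcal X$ with mean zero, with $\langle f,g\rangle=\E f(X)g(X)$. Put $k_x=K(x,\cdot)\in\mathcal H$. We also regard $K$ as the operator $(Kf)(x)=\langle k_x,f\rangle$ on $\mathcal H$, so that $\tr KK^*=1$ and $\tr K^2=\eta$. Define the effective load
\begin{equation}
\alpha_*=\alpha(1-c)+\big(\sqrt{\alpha c}-1\big)_+^2 .
\label{astar}
\end{equation}
The first term is the dilution noise familiar from the layered network \cite{DKM,TE}. The second is a lower bound on the noise of the uncondensed patterns that no dynamics can evade.

Starting from $O_0=Y$ and $T_{-1}=0$, define observations $O_t$ of $X$ and symmetric operators $T_t$ on $\mathcal H$ by
\begin{equation}
\begin{gathered}
\langle f,T_tf\rangle=\E\big(\E[f(X)|O_t]\big)^2,\\
Z_t=(T_t-T_{t-1})^{1/2}k_X+\sqrt{\alpha_*}\,z_t,\qquad O_{t+1}=(O_t,Z_t).
\end{gathered}
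\label{rec}
\end{equation}
The $z_t$ are independent standard Gaussian vectors in $\mathcal H$. Since the observations increase, $0\preceq T_{t-1}\preceq T_t\preceq \mathrm{Id}$. Equation (\ref{rec}) describes a feed-forward chain in which every layer meets fresh Gaussian noise and processes its input optimally.

\begin{theorem}\label{dom}
If $\alpha_*>0$, every local dynamics with $n$ steps satisfies $i\le\alpha\,I(X;O_n|Y)$.
\end{theorem}

We prove the stronger statement that the recurrent network does no better than the chain at any single-site task.

\begin{proposition}\label{prop}
Let $\alpha_*>0$ and $t\le n$. For every $\psi(x,y,\bs)$ that is Lipschitz in $\bs\in[-1,1]^{t+1}$,
\begin{equation}
\frac1N\sum_i\psi(\xi_i,y_i,\bs_i^t)\le V_t(\psi)+o_P(1),\qquad
V_t(\psi)=\E\max_{\bs}\E[\psi(X,Y,\bs)\,|\,O_t].
\label{At}
\end{equation}
\end{proposition}

The idea is that the signal received by one neuron can be imitated by slightly biasing its entries in the other patterns. The feedback onto that neuron is almost the same in the two cases, so it never has to be computed.

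\subsection{The cavity network}

We use two known results. The Bai--Yin theorem \cite{BY} concerns an $M\times N$ matrix of independent copies of a bounded variable with mean zero and variance one, where $M/N\to u$. Its largest singular value is $\sqrt N(\sqrt u+1+o_P(1))$ and, if $u>1$, its smallest is $\sqrt N(\sqrt u-1+o_P(1))$. Lata{\l}a's inequality \cite{La} states that a matrix $A$ with independent centered entries has
\[
\E\|A\|\le C\Big[\max_i\Big(\sum_j\E A_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E A_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\E A_{ij}^4\Big)^{1/4}\Big].
\]

Write $K(x,x')=\sum_r\gamma_re_r(x)f_r(x')$, with orthonormal families $(e_r)$ and $(f_r)$ in $\mathcal H$ and $\sum\gamma_r^2=1$. Let $\Xi_r$ be the matrix $(f_r(\xi_j^\mu))$ with rows $2\le\mu\le p$ and columns $j<N$.

\begin{lemma}\label{mat}
We have $\|J\|=O_P(1)$. Moreover, there are integers $k_N\to\infty$, $k_N=o(N)$, such that uniformly over all matrices $\Xi'$ obtained by deleting $k_N$ rows of some $\Xi_r$,
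\[
\Xi'^{\,T}\Xi'\succeq N\big[(\sqrt{\alpha c}-1)_+^2-o_P(1)\big]\mathrm{Id}.
\]
\end{lemma}

\begin{proof}
Let $A_{ij}=N^{-1}\sum_\mu K(\xi_i^\mu,\xi_j^\mu)$. By the decomposition of $K$ and the Bai--Yin theorem, $\|A\|=O_P(1)$. The diagonal of $A$ is bounded, and $\E\sum_{i\ne j}A_{ij}^4=O(1)$. Off the diagonal, $J_{ij}=A_{ij}+(c_{ij}/c-1)A_{ij}$. Lata{\l}a's inequality, applied conditionally on the patterns to the upper and lower triangles of the last term, gives the first claim.

For the second, fix $k$ and divide the rows into $k^2$ almost equal blocks. Any $k$ rows lie in at most $k$ blocks. The Bai--Yin theorem applies to each of the finitely many matrices obtained by deleting $k$ blocks, and gives the bound with $\alpha c(1-1/k)$ in place of $\alpha c$. Now let $k$ grow slowly enough with $N$.
\end{proof}

The cavity states $\bar\sigma(t)$ are obtained from Eq.~(\ref{dyn}) with neuron $N$ held at zero. They are measurable with respect to the $\sigma$-field $\mathcal F$ generated by the patterns, cues, noises and mutual connections of the neurons $j<N$. Let $\mathcal F'$ contain in addition all $c_{Nj}$ and $c_{jN}$.

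\begin{lemma}\label{stab}
Let $J',J''$ have norm at most $R$ and agree with $J$ outside row and column $N$. Let $\sigma',\sigma''$ be their trajectories for the same cues and noises. For $t\le n$, with $C_R$ independent of $N$,
\[
\|\sigma'(t)-\bar\sigma(t)\|\le C_R,\qquad
\|\sigma'(t)-\sigma''(t)\|\le C_R\Big(\|J'-J''\|+\max_{s<t}\big|[(J'-J'')\bar\sigma(s)]_N\big|\Big).
\]
\end{lemma}

\begin{proof}
Both bounds follow by induction on $t$. A change of norm $d$ in the state changes $q$ by $O(d/\sqrt N)$, which changes later states by $O(d)$ in norm. For the first bound, the fields on the neurons $j<N$ differ by the components of $J'(\sigma'-\bar\sigma)$, and $|\sigma'_N|\le1$. For the second,
\[
J'\sigma'-J''\sigma''=J'(\sigma'-\sigma'')+(J'-J'')(\sigma''-\bar\sigma)+(J'-J'')\bar\sigma .
\]
The middle term is controlled by the first bound. The last term vanishes outside coordinate $N$, because $\bar\sigma_N=0$.
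\end{proof}

In particular, empirical averages of Lipschitz functions differ by $o_P(1)$ between the true and the cavity networks.

Fix $t<n$. For $f\in\mathcal H$ and $x\in\mathcal X$ define
\begin{equation}
S=\frac1N\sum_j\bs_j^t(\bs_j^t)^T,\qquad Mf=\frac1N\sum_jf(\xi_j)\bs_j^t,\qquad
m_\mu(x)=\frac1{cN}\sum_{j<N}c_{Nj}K(x,\xi_j^\mu)\,\bar\bs_j^t .
\end{equation}
The vector of cavity fields $([J\bar\sigma(s)]_N)_{s\le t}$ equals $\sum_\mu m_\mu(\xi_N^\mu)$. Each function $m_\mu$ is $\mathcal F'$-measurable and has mean zero under $\pi$. Since the $c_{Nj}$ are independent of $\mathcal F$,
\begin{equation}
m_1(x)=Mk_x+o_P(1).
\label{signal}
\end{equation}

\begin{lemma}\label{noise}
There is an $\mathcal F$-measurable set $\mathcal L\subset\{2,\dots,p\}$ such that $\max_{\mu\in\mathcal L,x}\|m_\mu(x)\|=o_P(1)$ and the matrix $\Gamma=\sum_{\mu\in\mathcal L}\sum_x\pi(x)m_\mu(x)m_\mu(x)^T$ satisfies
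\[
\|\Gamma\|=O_P(1),\qquad\Gamma\succeq\alpha_*S-o_P(1)\,\mathrm{Id}.
\]
\end{lemma}

\begin{proof}
The numbers $N^{-2}\sum_r\sum_{s\le t}[\Xi_r\bar\sigma(s)]_\mu^2$ have sum $O_P(1)$ over $\mu$. Let $\mathcal L$ omit the indices of the $k_N$ largest. The remaining numbers are $O_P(1/k_N)$, so $\E[m_\mu(x)|\mathcal F]=o_P(1)$ uniformly on $\mathcal L$. By Hoeffding's inequality, $m_\mu(x)-\E[m_\mu(x)|\mathcal F]=O_P(\sqrt{\ln N/N})$ uniformly in $\mu$. This proves the first claim.

Let $W_r=\Xi_r'^{\,T}\Xi_r'$, where $\Xi_r'$ keeps the rows in $\mathcal L$. Then $\|W_r\|=O_P(N)$, and by Hoeffding's inequality all diagonal entries of $W_r$ are $N(\alpha c+o_P(1))$. We have
\[
\Gamma_{ss'}=\frac1{(cN)^2}\sum_r\gamma_r^2\sum_{j,l<N}c_{Nj}c_{Nl}\,\bar\sigma_j(s)(W_r)_{jl}\bar\sigma_l(s').
\]
Given $\mathcal F$, the inner sum has variance at most $CN\|W_r\|^2=O_P(N^3)$. Replacing it by its conditional mean gives
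\[
\Gamma_{ss'}=\frac1{N^2}\sum_r\gamma_r^2\,\bar\sigma(s)^T\big[W_r+(c^{-1}-1)\operatorname{diag}W_r\big]\bar\sigma(s')+o_P(1).
\]
The bracket has norm $O_P(N)$, and by Lemma \ref{mat} it is at least $N(\alpha_*-o_P(1))\mathrm{Id}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

For $t=0$ the claim is the law of large numbers, since $\sigma_i(0)$ depends only on $y_i$ and $U_i$. Assume it for $t<n$. The choice $\psi=2f(x)\,b\cdot\bs-(b\cdot\bs)^2$ gives
\begin{equation}
2b\cdot Mf-b^TSb\le\langle f,T_tf\rangle+o_P(1).
\label{quad}
\end{equation}
As $M$ and $S$ are bounded, this is uniform over bounded sets of $b$ and $f$. Now fix a test function $\psi$ for time $t+1$.

\emph{Step 1: the bias.} Fix $\kappa>0$ and put $b_x=(\Gamma+\kappa)^{-1}m_1(x)$. These vectors are bounded by $C/\kappa$. For bounded coefficients $u_x$, let $b=\sum u_xb_x$ and $f=\sum u_xk_x$. By Eq.~(\ref{signal}), Lemma \ref{noise} and Eq.~(\ref{quad}) applied to $\alpha_*b$,
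\begin{align*}
b^T(\Gamma+\kappa)b&=2b\cdot Mf-b^T(\Gamma+\kappa)b+o_P(1)\\
&\le2b\cdot Mf-\alpha_*b^TSb+o_P(1)\le\langle f,T_tf\rangle/\alpha_*+o_P(1).
\end{align*}
Define $\Sigma^N_{xx'}=b_x^T\Gamma b_{x'}$ and $\Sigma_{xx'}=\langle k_x,T_tk_{x'}\rangle/\alpha_*$. We have shown that
\begin{equation}
\Sigma^N\preceq\Sigma+o_P(1)\,\mathrm{Id},\qquad\kappa\|b_x\|\le\sqrt{\kappa\Sigma_{xx}}+o_P(1).
\label{gram}
\end{equation}

Let $\zeta=(\xi_N^\mu)_{\mu\ge2}$, whose law is the product of copies of $\pi$. Given $\mathcal F'$, let $\Pi_x$ be the product law with density
\begin{equation}
\Lambda_x(\zeta)=\prod_{\mu\in\mathcal L}\big(1+b_x\cdot m_\mu(\zeta_\mu)\big)
\end{equation}
with respect to it. With probability tending to one, all factors lie in $[\frac12,\frac32]$ for all $x$ and $\zeta$. On the complementary event we set $b_x=0$.

\emph{Step 2: the bias imitates the signal.} Couple $\zeta$ with $\zeta'\sim\Pi_x$ by independent maximal couplings of the coordinates. Given $\mathcal F'$, coordinate $\mu\in\mathcal L$ changes with probability at most $\E|b_x\cdot m_\mu(\zeta_\mu)|$, and the other coordinates do not change. By the Cauchy--Schwarz inequality the number $d$ of changes has conditional mean at most $(p\,\Sigma^N_{xx})^{1/2}$. Thus $d=O_P(\sqrt N)$.

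The sum $\sum_{\mu\ge2}[m_\mu(\zeta'_\mu)-m_\mu(\zeta_\mu)]$ has conditional mean $\Gamma b_x=m_1(x)-\kappa b_x$. Its conditional variance is at most
\[
4\max_{\mu\in\mathcal L,x'}|b_x\cdot m_\mu(x')|\;\frac{\tr\Gamma}{\min\pi}=o_P(1).
\]
Therefore
\begin{equation}
m_1(x)+\sum_{\mu\ge2}m_\mu(\zeta_\mu)-\sum_{\mu\ge2}m_\mu(\zeta'_\mu)=\kappa b_x+o_P(1).
\label{match}
\end{equation}

Condition on $(\xi_N,y_N)=(x,y)$. Let $J'$ be obtained from $J$ by deleting the term $\mu=1$ from row and column $N$ and replacing $\zeta$ by $\zeta'$. The $N$th row of $J-J'$ has entries
\[
\frac{c_{Nj}}{cN}\Big(K(x,\xi_j)+\sum_r\gamma_r\big[\Xi_r^T(e_r(\zeta)-e_r(\zeta'))\big]_j\Big),
\]
so its norm is $O_P(N^{-1/2}(1+\sqrt d))=o_P(1)$. The column is treated in the same way. Hence $\|J-J'\|=o_P(1)$.

Let $\mathbf r(\zeta',y,U_N)$ be the history of neuron $N$ up to time $t+1$ under $J'$. Given $\mathcal F'$, the function $\mathbf r$ does not depend on $x$. The left side of Eq.~(\ref{match}) is the difference of the cavity fields for $J$ and $J'$. Lemmas \ref{mat} and \ref{stab} and Eq.~(\ref{gram}) thus give
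\[
\|\bs_N^{t+1}-\mathbf r(\zeta',y,U_N)\|\le O_P(1)\sqrt\kappa+o_P(1),
\]
where the factor $O_P(1)$ does not depend on $\kappa$.

Write $\psi_j=\psi(\xi_j,y_j,\bs_j^{t+1})$. Since $\psi$ is bounded and Lipschitz,
\begin{equation}
\E[\psi_N|\mathcal F']=\E_{\zeta,U_N}\sum_{x,y}P(x,y)\Lambda_x(\zeta)\,\psi\big(x,y,\mathbf r(\zeta,y,U_N)\big)+\epsilon_N
\le\E_\zeta\Psi(\Lambda(\zeta))+\epsilon_N,
\label{cond}
\end{equation}
where $\lim_{\kappa\to0}\limsup_N\E|\epsilon_N|=0$ and
\[
\Psi(\Lambda)=\sum_y\max_{\bs}\sum_xP(x,y)\Lambda_x\psi(x,y,\bs).
\]
The function $\Psi$ is convex and Lipschitz.

\emph{Step 3: the Gaussian limit.} For a covariance matrix $A$ on $\mathbb R^{\mathcal X}$, let
\[
\mathcal V(A)=\E\,\Psi\big((e^{G_x-A_{xx}/2})_x\big),\qquad G\sim\mathcal N(0,A).
\]
This function is continuous. It is nondecreasing for $\preceq$ by Jensen's inequality, since increasing $A$ multiplies the components by factors of mean one that are independent of $G$.

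Given $\mathcal F'$, the vectors $(b_x\cdot m_\mu(\zeta_\mu))_x$, $\mu\in\mathcal L$, are independent, centered and uniformly $o_P(1)$, and their covariances add up to $\Sigma^N$. We apply Lindeberg's theorem and $\ln(1+u)=u-u^2/2+O(|u|^3)$. The bound $\E_\zeta\Lambda_x^2\le\exp\Sigma^N_{xx}$ supplies uniform integrability. With Eq.~(\ref{gram}) we obtain
\[
\E_\zeta\Psi(\Lambda(\zeta))=\mathcal V(\Sigma^N)+o_P(1)\le\mathcal V(\Sigma)+o_P(1).
\]
Given $X=x$, the density of $(Z_0,\dots,Z_t)$ with respect to pure noise is $e^{G_x-\Sigma_{xx}/2}$, where $G\sim\mathcal N(0,\Sigma)$ under pure noise. This is because the increments $T_s-T_{s-1}$ add up to $T_t$. By Bayes' formula, $\mathcal V(\Sigma)=V_{t+1}(\psi)=:V$. Letting $\kappa\to0$ in Eq.~(\ref{cond}), we conclude that
\begin{equation}
\E\big(\E[\psi_N|\mathcal F']-V\big)_+\longrightarrow0 .
\label{one}
\end{equation}

\emph{Step 4: from one neuron to all.} Let $D=N^{-1}\sum_j\psi_j-V$, and let $\bar D$ be the same expression for the neurons $j<N$ of the cavity network. Both are bounded, $D-\bar D=o_P(1)$, and $\bar D$ is $\mathcal F$-measurable. The neurons are exchangeable, so by Eq.~(\ref{one})
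\[
\E D_+^2=\E[(\psi_N-V)D_+]=\E\big[(\E[\psi_N|\mathcal F']-V)\bar D_+\big]+o(1)\le o(1).
\]
This is Eq.~(\ref{At}) for $t+1$. \qed

\subsection{Proof of Theorem \ref{dom}}

Let $\hat P$ be the empirical law of the triples $(\xi_j,y_j,o_j)$, and let $\hat H$ be the conditional entropy of the first component given the other two under $\hat P$. For a strictly positive conditional law $r(x|y,o)$, take
\[
\psi(x,y,\bs)=\sum_o\Prob(o|\bs,y)\ln r(x|y,o).
\]
Gibbs' inequality gives $V_n(\psi)\le-H(X|O_n)$. The outputs are conditionally independent, so Proposition \ref{prop} yields
\[
-\frac1N\sum_j\ln r(\xi_j|y_j,o_j)\ge H(X|O_n)-o_P(1).
\]
For each $\delta>0$ there is a finite family of such $r$ with the property that every conditional law is at most $e^\delta r$ for one of them. Hence $\hat H\ge H(X|O_n)-\delta-o_P(1)$.

By exchangeability, given $\hat P$ and all cues and outputs, the pattern is uniformly distributed over the sequences compatible with $\hat P$. By Stirling's formula there are $\exp(N\hat H-O(\ln N))$ of them. The entropy of the pattern given cues and outputs is therefore at least $NH(X|O_n)-o(N)$. Its entropy given the cues alone is $NH(X|Y)$. \qed

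\medskip
\emph{Thermal neurons.} The results also hold for neurons with finitely many states whose transition probabilities are Lipschitz in $(h,q)$, such as the three-state neurons of \cite{TE} at positive temperature. Sample each state by inverting its distribution function at a fresh uniform variable. Averaging the resulting $\Phi_t$ over a cube of side $\delta_t$ in $(h,q)$ gives a Lipschitz function $\Phi'_t$, with $\E|\Phi_t-\Phi'_t|^2\le C\delta_t$ at the inputs of the true dynamics.

The distances $d_t=N^{-1/2}\|\sigma(t)-\sigma'(t)\|$ then obey $d_t\le O_P(\sqrt{\delta_t})+C_t\sum_{s<t}d_s$, where $C_t$ depends on $\delta_t$ and $\|J\|$. Choosing $\delta_n,\delta_{n-1},\dots$ in this order makes all $d_t$ arbitrarily small in probability. Proposition \ref{prop} follows, and with it Theorem \ref{dom}.

\section{Information content}

Put
\begin{equation}
F=\frac{1+\sqrt{1-\eta^2}}2,\qquad\lambda_c=\rho+(1-\rho)F,
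\label{lc}
\end{equation}
so that $\mathcal C(\rho,\eta)=(1-\rho)\lambda_c/2$.

\begin{theorem}\label{bound}
Let $\alpha_*>0$. For every pattern law, cue law, balanced rule and local dynamics,
\begin{equation}
i\le\frac{\alpha}{\alpha_*}\,\frac{1+\sqrt{1-\eta^2}}4 .
\label{univ}
\end{equation}
For the partial cue of size $\rho$, $\;i\le(\alpha/\alpha_*)\,\mathcal C(\rho,\eta)$.
\end{theorem}

The factor $\alpha/\alpha_*$ tends to one as $\alpha\to\infty$. For $c<1$ it is at most $1/(1-c)$ at every load.

\begin{proof}
Let $E_t=T_t-T_{t-1}$ for $t<n$ and $E_n=\mathrm{Id}-T_{n-1}$. These operators are nonnegative and add up to $\mathrm{Id}$. We compare the law of $Z_s$ given $X$ with the Gaussian law of the same covariance centered at $\E[Z_s|O_s]$. This gives
\[
I(X;Z_s|O_s)\le\frac1{2\alpha_*}\E\big\|E_s^{1/2}(k_X-\E[k_X|O_s])\big\|^2
=\frac1{2\alpha_*}\tr\big[(\mathrm{Id}-T_s)KE_sK^*\big].
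\]
The equality holds because $\langle f,k_X\rangle=(Kf)(X)$ has mean conditional variance $\langle Kf,(\mathrm{Id}-T_s)Kf\rangle$.

Let $K_{ts}=E_t^{1/2}KE_s^{1/2}$. Let $w_+$, $w_-$ and $w_0$ be the sums of $\tr K_{ts}K_{ts}^*$ over $t>s$, $t<s$ and $t=s$. Since $\mathrm{Id}-T_s=\sum_{t>s}E_t$, the chain rule gives
\begin{equation}
I(X;O_n|Y)\le\frac{w_+}{2\alpha_*}.
\label{tri}
\end{equation}
We have $w_++w_-+w_0=\tr KK^*=1$. Also $\eta=\sum_{t,s}\tr K_{ts}K_{st}$, so $|\eta|\le2\sqrt{w_+w_-}+w_0$ by the Cauchy--Schwarz inequality. Consequently
\[
(w_+-w_-)^2+\eta^2\le(w_++w_-)^2+4w_0\sqrt{w_+w_-}+w_0^2\le1 .
\]
Together with $w_++w_-\le1$ this gives $w_+\le F$, and Eq.~(\ref{univ}) follows from Theorem \ref{dom}.

For the partial cue and $n\ge1$ we have $E_0=\rho\,\mathrm{Id}$, and the terms with $s=0$ contribute $\rho(1-\rho)$ to $w_+$. The operators $E_t/(1-\rho)$, $1\le t\le n$, again add up to $\mathrm{Id}$. By the same argument the other terms contribute at most $(1-\rho)^2F$. Thus $w_+\le(1-\rho)\lambda_c$.
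\end{proof}

Equation (\ref{tri}) explains the role of symmetry. Retrieval recovers the features of a pattern in some order. Only the part of the rule that leads from earlier to later features brings information, while all of the rule produces crosstalk. For a symmetric rule the useful part is at most one half, even when almost no pair of neurons is connected in both directions.

The classical rules lose more, because at low activity all their active sites are recovered at once or not at all.

\begin{theorem}\label{two}
Consider two-state patterns with any balanced rule, or the ternary Hebb rule, and the partial cue of size $\rho$. For fixed $c$, as $a\to0$,
\[
i\le\tfrac12\rho(1-\rho)+o(1),
\]
uniformly over the load, the local dynamics and its number of steps.
\end{theorem}

\begin{proof}
Let $L=\ln(1/a)$. Here $X\in\{0,1\}$ or $X\in\{0,\pm1\}$, and $K(x,x')=\pm f(x)f(x')$, where $f(X)$ is $X$ centered and scaled to variance one. Fix $\delta>0$. If $2\alpha aL\le\rho(1+3\delta)$, then
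\[
i\le\alpha(1-\rho)H(X)\le(1+3\delta+o(1))\,\rho(1-\rho)/2.
\]

Otherwise $\alpha_*/\alpha\to1$. Put $\tau_t=\langle f,T_tf\rangle$, so that $\tau_0=\rho$. A sufficient statistic for $(Z_0,\dots,Z_t)$ is $Z=uX+z$, with $z$ standard Gaussian and $u^2=\tau_t/(\alpha_*\operatorname{Var}X)$. By Bayes' formula, $\Prob(X\ne0|Z)\le2a\,e^{u|Z|-u^2/2}$. Hence
\[
\frac{\tau_{t+1}-\rho}{1-\rho}=\frac{\operatorname{Var}\E[X|Z]}{\operatorname{Var}X}
\le\frac{\E\big[\Prob(X\ne0|Z)\,\big|\,X\ne0\big]}{1-a}
\le2\,\E\min\big(1,2a\,e^{u^2/2+u|z|}\big).
\]
If $\tau_t\le\rho(1+\delta)$ and $a$ is small, then $u^2\le2L(1+\delta)/(1+2\delta)$, and the right side is $o(1)$ uniformly. By induction, $\tau_t\le\rho(1+\delta)$ for all $t$ once $a$ is small. The Gaussian bound used above now gives
\[
I(X;O_n|Y)\le\frac{(1-\rho)\rho(1+\delta)}{2\alpha_*}.
\]
Apply Theorem \ref{dom} and let $\delta\to0$.
\end{proof}

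\section{Dynamics and stationary states}

We now build a three-state network that meets Theorem \ref{bound}. Fix $\rho\in(0,1)$ and $0<|\eta|\le1$. With $F$ and $\lambda_c$ from Eq.~(\ref{lc}), let
\begin{equation}
B=1-F,\qquad\nu_+=\rho B/\lambda_c,\qquad\nu_-=F/\lambda_c,\qquad\pi(\pm1)=a\nu_\pm,\qquad\pi(0)=1-a.
\end{equation}
Note that $\nu_++\nu_-=1$. With $\chi_\pm(x)=\one\{x=\pm1\}-a\nu_\pm$, the rule is
\begin{equation}
K(x,x')=\frac{\mathcal Z_a}{a\sqrt{\nu_+\nu_-}}\Big[\sqrt F\,\chi_-(x)\chi_+(x')+\sign(\eta)\sqrt B\,\chi_+(x)\chi_-(x')\Big].
\label{rule}
\end{equation}
It is balanced. The normalizing factor is $\mathcal Z_a=1+O(a)$, and the reciprocity is $2\sign(\eta)\sqrt{FB}+O(a)=\eta+O(a)$. The load is
\begin{equation}
\alpha=\frac{\lambda}{2aL},\qquad L=\ln(1/a).
\end{equation}

Let $A_\pm=\{i:\xi_i=\pm1\}$, and let $A_0\subset A_-$ be the set of sites at which the partial cue shows $-1$. The dynamics is
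\begin{equation}
\sigma(0)=\one_{A_0},\qquad
\sigma_i(t+1)=\phi\bigg(\frac{h_i(t)}{\sqrt{\max(q(t)/a,\,x_0)}}\bigg),\qquad q(t)=\frac1N\sum_j\sigma_j(t)^2,
\label{thr}
\end{equation}
where $x_0=\min(\rho\nu_-,\nu_+)/2$ only prevents division by zero. The transfer function $\phi$ takes values in $[-1,1]$, vanishes for $|u|\le\theta_-$ and equals $\sign u$ for $|u|>\theta_+$.

For $\theta_-=\theta_+$ this is the zero-temperature three-state neuron of \cite{TE}, with a threshold proportional to the self-control threshold $\sqrt{2\alpha qL}$ of \cite{DB}. For $\theta_-<\theta_+$ and Lipschitz $\phi$ it is a local dynamics in the sense of Section 2.

\begin{theorem}\label{ach}
Let $0<c\le1$ and $0<\sqrt\lambda<\theta_-\le\theta_+<\sqrt{\lambda_c}$. For every $\varepsilon>0$ and all sufficiently small $a$, the following holds outside an event of probability exponentially small in $N$. For all $t\ge1$, the vector $(|\sigma_i(t)|)_i$ differs at no more than $\varepsilon aN$ sites from $\one_{A_+}$ if $t$ is odd, and from $\one_{A_-}$ if $t$ is even.
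\end{theorem}

The pattern is thus completed in two steps, and afterwards each neuron shows its state by the phase at which it fires. By a union bound this holds for all $p$ patterns at once, each with its own random cue.

The proof needs a sharp estimate of the crosstalk. Write $J=J^1+J^\times$, where $J^1$ is the term $\mu=1$ of Eq.~(\ref{J}). Constants $C$ and $\tau_0$ may depend on $\rho,\eta,c,\lambda,\theta_\pm$, but not on $\varepsilon$, $a$ or $N$. We choose first $\varepsilon$ small, then $a$ small, then $N$ large, and put $\ell=\lceil\varepsilon aN\rceil$.

Hoeffding's inequality and a union bound over sign vectors show that, with probability at least $1-e^{-N}$,
\begin{equation}
\Big|\sum_{i\ne j}(c_{ij}-c)w_iv_j\Big|\le2N^{3/2}\qquad\text{for all }w,v\in[-1,1]^N .
\label{mask}
\end{equation}
Fix such a dilution.

\begin{lemma}\label{mgf}
There is $\tau_0>0$ with the following property. Let $w,v\in[-1,1]^N$ be fixed vectors with at most $\ell$ and $xaN$ nonzero entries, where $x\le2$. For $0<\tau\le\tau_0/\sqrt\varepsilon$ and $u>0$,
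\begin{equation}
\Prob(w\cdot J^\times v\ge\ell u)\le\exp\Big\{-\ell L\Big[\tau u-\frac{\tau^2\lambda}4\Big(x+\frac{2\varepsilon}c\Big)-\frac{CaL}\varepsilon\Big]\Big\}.
\label{tail}
\end{equation}
\end{lemma}

\begin{proof}
The variable $w\cdot J^\times v$ is a sum of $p-1$ independent copies of
\[
R=\frac1{cN}\sum_{i\ne j}c_{ij}w_iv_jK(\xi_i^2,\xi_j^2).
\]
By balance, $\E R=0$, and two terms are uncorrelated unless they involve the same pair of sites. At most $\ell^2$ ordered pairs occur together with their reverse. With Eq.~(\ref{mask}),
\begin{equation}
p\,\E R^2\le\frac{\alpha}{cN}\big(c\ell xaN+2N^{3/2}+\ell^2\big)\le\frac{\lambda\ell}{2L}\Big(x+\frac{2\varepsilon}c\Big).
\label{var}
\end{equation}

For the higher moments, let $\beta_i$ be independent copies of twice a centered Bernoulli($a$) variable, with $a\le1/4$. Then $\E\beta=0$ and $\E\beta^k\ge2a$ for $k\ge2$. A product of $k$ factors $\chi_\pm(X)$ has mean zero if $k=1$, and mean at most $2a$ in modulus if $k\ge2$. Enlarge the supports of $w$ and $v$ to sets $I_1,I_2$ of sizes $\ell$ and $\lceil2aN\rceil$. Comparing the expansions term by term gives, for all $k$,
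\[
|\E R^k|\le\E\bar R^k,\qquad\bar R=\frac C{aN}\sum_{i\in I_1}\beta_i\sum_{j\in I_2}\beta_j .
\]
Let $G_r=|I_r|^{-1/2}\sum_{i\in I_r}\beta_i$, so that $|\bar R|\le C\sqrt\varepsilon\,(G_1^2+G_2^2)$.

The Kearns--Saul inequality \cite{KS} bounds the moment generating function of a centered Bernoulli($a$) variable by $\exp\{(1-2a)s^2/(4\ln[(1-a)/a])\}$. It gives $\E e^{sG_r}\le e^{2s^2/L}$, and hence $\E e^{LG_r^2/16}\le\sqrt2$. If $\tau_0$ is small, it follows that $\E e^{2\tau L|\bar R|}\le\sqrt2$. For large $N$ we also have $\E G_r^{12}\le Ca^6$, by convergence of moments in the central limit theorem. By the Cauchy--Schwarz inequality,
\[
\E e^{\tau LR}-1-\tfrac12(\tau L)^2\E R^2\le(\tau L)^3\,\E\big[|\bar R|^3e^{\tau L|\bar R|}\big]\le C(aL)^3 .
\]
Since $p(aL)^3\le Ca^2L^2N$, Eq.~(\ref{var}) and Markov's inequality give Eq.~(\ref{tail}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ach}]
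Outside an exponentially unlikely event, the sizes of $A_0,A_+,A_-$ divided by $aN$ are within $\varepsilon$ of $\rho\nu_-,\nu_+,\nu_-$. Fix such a pattern and cue. Let $A$ be one of these three sets and $x=|A|/(aN)$. Its successor $A'$ is $A_+$, $A_-$ or $A_+$, respectively.

\emph{The signal.} Let $h_i^*=N^{-1}\sum_{j\in A}K(\xi_i,\xi_j)$. By Eq.~(\ref{rule}), $|h_i^*|\le Ca$ outside $A'$. On $A'$ it is constant. There $(h_i^*)^2/x$ equals $xB/(\nu_+\nu_-)+O(a)$ if $A\subset A_-$, and $xF/(\nu_+\nu_-)+O(a)$ if $A=A_+$. Since $\rho B/\nu_+=F/\nu_-=\lambda_c$, in all three cases
\begin{equation}
|h_i^*|\ge\sqrt{\lambda_cx}-C(\varepsilon+a),\qquad i\in A'.
\label{sig}
\end{equation}

\emph{The crosstalk.} Let $\mathcal W$ be the set of vectors with exactly $\ell$ nonzero entries, each $\pm1$. Then $\ln|\mathcal W|\le\ell(L+\ln(2e/\varepsilon))$. Fix $\theta_1\in(\sqrt\lambda,\theta_-)$. Outside an exponentially unlikely event,
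\begin{align}
w\cdot J^\times\one_A&\le\ell\,\theta_1\sqrt x&&\text{for all }w\in\mathcal W,\label{a}\\
w\cdot J^\times\one_A&\le\ell\sqrt\varepsilon&&\text{for all }w\in\mathcal W\text{ supported in }A',\label{b}\\
w\cdot J^\times v&\le C_1\ell\sqrt\varepsilon&&\text{for all }w,v\in\mathcal W.\label{c}
\end{align}
Each follows from Lemma \ref{mgf} and a union bound.
\begin{itemize}
\item For (\ref{a}), take $\tau=2\theta_1/(\lambda\sqrt x)$. The bracket in Eq.~(\ref{tail}) is at least $\theta_1^2/\lambda-C\varepsilon-CaL/\varepsilon$, which exceeds a constant larger than one.
\item For (\ref{b}), take $\tau=2\sqrt\varepsilon/[\lambda(x+2\varepsilon/c)]$. The bracket is at least $\varepsilon/C$ for small $a$. There are at most $3^{2aN}\le e^{C\ell/\varepsilon}$ vectors, and $L$ is large.
\item For (\ref{c}), use the lemma with $2\varepsilon$ in place of $x$ and $\tau=\tau_0/\sqrt\varepsilon$. The bracket exceeds $3$ if the constant $C_1$ is large.
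\end{itemize}

\emph{The induction.} Suppose that $\sigma(t)=\pm\one_A+v$, where $v$ has at most $2\ell$ nonzero entries. This is true at $t=0$ with $v=0$. The entries of $v$ are at most $2$ in modulus, so $v/4$ lies in the convex hull of $\mathcal W$, and Eq.~(\ref{c}) controls $J^\times v$. By Eq.~(\ref{mask}), applied to the two products in Eq.~(\ref{rule}), and by $|K|\le C/a$,
\[
|w\cdot(J^1\sigma(t)\mp h^*)|\le C\varepsilon\ell+o(N)\qquad(w\in\mathcal W),
\]
uniformly in $v$.

Let $r=h(t)\mp h^*$. We obtain $w\cdot r\le\ell(\theta_1\sqrt x+C\sqrt\varepsilon)$ for all $w\in\mathcal W$, and $w\cdot r\le C\ell\sqrt\varepsilon$ if $w$ is supported in $A'$. Hence fewer than $\ell$ sites have $|r_i|>\theta_1\sqrt x+C\sqrt\varepsilon$, and fewer than $\ell$ sites of $A'$ have $|r_i|>C\sqrt\varepsilon$.

Now $q(t)/a=x+O(\varepsilon)>x_0$. At every remaining site outside $A'$, the argument of $\phi$ in Eq.~(\ref{thr}) has modulus at most $\theta_1+C(\sqrt\varepsilon+a)<\theta_-$. At every remaining site of $A'$ it has the sign of $\pm h^*_i$ and, by Eq.~(\ref{sig}), modulus at least $\sqrt{\lambda_c}-C(\sqrt\varepsilon+a)>\theta_+$. So $\sigma(t+1)$ differs from $\one_{A'}$ or from $-\one_{A'}$ at fewer than $2\ell$ sites.

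The events used do not depend on $t$, and the induction continues for all times. Since $2\ell\le3\varepsilon aN$, it remains to rename $\varepsilon$.
\end{proof}

We can now state the main result. Fix the law of the dilution and the partial cue of size $\rho$. Let $\mathcal C_Q(\rho,\eta)$ be the supremum of $\limsup i$ over all sequences of networks as in Section 2, with at most $Q$ pattern states, along which $a\to0$ and the reciprocity tends to $\eta$. The pattern law, the rule, the load, the dynamics and its number of steps may all vary along the sequence.

\begin{theorem}\label{cap}
For $Q\ge3$, $0<c\le1$, $0<\rho<1$ and $-1\le\eta\le1$,
\[
\mathcal C_Q(\rho,\eta)=\frac{1-\rho}{4}\Big[1+\rho+(1-\rho)\sqrt{1-\eta^2}\Big].
\]
\end{theorem}

\begin{proof}
If $\alpha\le a^{-1/2}$, then $i\le\alpha H(X)\to0$. Otherwise $\alpha/\alpha_*\to1$, and Theorem \ref{bound} gives the upper bound.

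For the lower bound let $\eta\ne0$ and $\lambda<\lambda_c$, and run Eq.~(\ref{thr}) for two steps with a Lipschitz $\phi$. Let the output be $+1$ with probability $|\sigma_i(1)|$, $-1$ with probability $(1-|\sigma_i(1)|)|\sigma_i(2)|$, and $0$ otherwise. By Theorem \ref{ach} and exchangeability, $\Prob(o_1\ne\xi_1)\le3\varepsilon a$ for small $a$ and large $N$. Fano's inequality gives $H(\xi_1|o_1)\le(3\varepsilon+o(1))aL$ as $a\to0$, while $H(X|Y)=(1-\rho+o(1))aL$. By subadditivity of entropy,
\[
i\ge\frac\lambda2\big(1-\rho-3\varepsilon-o(1)\big).
\]
Let $\varepsilon\to0$ and $\lambda\to\lambda_c$. The case $\eta=0$ follows by taking a diagonal sequence with $\eta\to0$.
\end{proof}

The same use of Fano's inequality shows that $\lambda_c$ is the critical load. For fixed $Q$ and $\lambda>\lambda_c$, no balanced rule with reciprocity tending to $\eta$ and no local dynamics can complete the pattern with an error rate $o(a)$. For the networks of Theorem \ref{two} this is already impossible for $\lambda>\rho$.

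\section{Summary and conclusions}

We have shown that a recurrent network with finite dilution and an additive balanced rule is dominated, under every local dynamics, by the feed-forward recursion (\ref{rec}). This gives a precise form to the practice of judging recurrent networks by feed-forward ones. Feedback, memory in the neurons and threshold control can gain no more than is allowed by replacing the load $\alpha$ with $\alpha_*$ in that recursion.

At low activity the resulting bound is exact, and it separates the features that are usually studied together. The amount and the symmetry of the dilution do not affect the information per synapse. The symmetry of the learning rule affects it by up to a factor of two. The third state is essential, although the Hebb rule makes no use of it at leading order, and a fourth is unnecessary. For a cue of size $\rho$, the rules (\ref{rule}) with small $\eta$ improve on the Hebb rule by a factor approaching $1/\rho$. The threshold needs no fine adjustment below the critical load: once it follows the activity, any value between $\sqrt\lambda$ and $\sqrt{\lambda_c}$ will do.

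The upper bounds concern a number of steps that stays fixed as $N\to\infty$. They do not cover clipped synapses or decoders that read individual couplings. Their sharpness is proved only as $a\to0$, where the small parameter is $1/|\ln a|$, so the limit should be approached slowly. The exact capacity at a fixed activity remains open.

\end{document}
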